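\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Security Proof for\\ Analog Secure Distributed Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the security theorem of Makkonen and Hollanti for analog secure distributed matrix multiplication. The theorem specifies how much Gaussian noise suffices for polynomial secret sharing at the $n$th roots of unity when the noise occupies $t$ consecutive exponents and $t$ parties collude. Our proof rests on one induction for interpolating a monomial. It inverts no matrix and estimates no distance between evaluation points, and it lowers the sufficient variance by a factor of at least $t$. The same induction also proves their condition number bound for square Vandermonde matrices on all but $d$ of the $n$th roots of unity, and improves it from $n^{d+2}/d!$ to $2n^{d-1/2}/(d-1)!$ for $1\le d<n$.
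\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), a user hands secret shares of two matrices to a group of workers and recovers the product from their answers. Over the real or complex numbers there is no uniform distribution to mask the data with, so Gaussian noise is used instead. More noise means less leakage but larger rounding errors. It is therefore important to know how much noise is enough.

Makkonen and Hollanti \cite{MH} answer this question for polynomial encodings evaluated at the $n$th roots of unity. Suppose that the secret has $m$ symbols of modulus at most $1$ and that the noise occupies $t$ consecutive exponents. Their main security result \cite[Theorem~2]{MH} says that any $t$ parties learn at most $\delta$ nats per symbol if the noise has variance
\begin{equation}\label{eq:MH}
    \sigma_0^2=\frac1\delta\cdot\frac{t^3m}{4^{t-1}\Pi(t-1)^2}\,n^{2t-2},
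    \qquad\text{where }\ \Pi(k)=\lfloor k/2\rfloor!\,\lceil k/2\rceil!.
\end{equation}
The security of all their SDMM schemes follows from this theorem. Their stability analysis rests on a second result \cite[Theorem~3]{MH}, which bounds the condition number of a Vandermonde matrix on all but $d$ of the $n$th roots of unity by $n^{d+2}/d!$. Our aim is a simpler proof of the security theorem. The stability bound will come from the same lemma.

\subsection{Contributions and Related Work}

The proof in \cite{MH}, which is the only one we know of, bounds the whole inverse of the Vandermonde matrix seen by the adversary. It factors this inverse through an auxiliary Vandermonde matrix, estimates the factors using products of distances between roots of unity, and converts between norms \cite[Lemmas~5, 8, 9, Theorem~4, Corollary~1]{MH}. The outcome is inserted into a determinant bound for vector Gaussian channels \cite[Proposition~1, Lemma~1, Theorem~1]{MH}.

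We observe that the inverse is not needed. Each secret symbol multiplies a single monomial, so it is enough to interpolate monomials. This can be done without dividing by differences of evaluation points, by iterating the identity
\begin{equation}\label{eq:identity}
    z^\nu=\beta z^{\nu-1}+(z-\beta)z^{\nu-1}.
\end{equation}
The adversary then sees only the noise shifted by a short vector, and a direct calculation bounds the leakage. In the setting above we obtain the sufficient variance
\[
    \frac m\delta\left(\frac{n^{t-1}}{(t-1)!}\right)^{2}\le\frac{\sigma_0^2}{t}.
\]
Since the spacing of the points is never used, the proof also gives a variance that is independent of $n$ for Shamir's choice of exponents.

Shamir sharing with Gaussian noise at roots of unity appears in the work of Soleymani, Mahdavifar and Avestimehr \cite{SMA}. The recent work \cite{SBH} treats more general encodings, with bounds expressed as maxima over all coalitions. Ramamoorthy and Tang \cite{RT} proved a condition number bound that is polynomial in $n$ for fixed $d$, and \cite{MH} lowered its exponent. Shah and Urschel \cite{SU} found the exact exponential growth rate of the worst-case condition number of such Fourier submatrices. These conditioning results, like the classical bound of Gautschi \cite{Gau}, estimate the products of differences that occur in Lagrange interpolation.

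The fact that monomials can be interpolated with bounds independent of the spacing is not ours. It underlies Tur\'an's first main theorem on power sums \cite{Tur}, whose best constant is due to Makai \cite{Mak} and de Bruijn \cite{dB}. A coefficient bound of the same kind is \cite[Lemma~5.3]{CKPS}. Our Lemma~\ref{lem:interp} is a version of this fact, and \eqref{eq:identity} is a single step of Newton interpolation. Lemma~\ref{lem:shift} is standard. What we contribute is the use of this idea for the two theorems of \cite{MH}, with the exponent measured from the center of the interpolation range so that their constants are matched or improved. We prove both lemmas in full and use no result of \cite{MH}.

\subsection{Organization}

Section~\ref{sec:prelim} contains the two lemmas and the definition of security. Section~\ref{sec:security} proves the security theorem and applies it to SDMM. The condition number bound is proved in the Appendix, and the security proof does not depend on it.

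\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $0^0=1$. A polynomial is identified with its coefficient vector. Thus $\norm{q}_1$ is the sum of the moduli of the coefficients of $q$, and $\norm{q}_2\le\norm{q}_1$. If $|\beta|=1$, then $\norm{(z-\beta)q}_1\le2\norm{q}_1$.

\subsection{Interpolation on the Unit Circle}

\begin{lemma}\label{lem:interp}
Let $\A$ be a set of $k+1\ge1$ points on the unit circle, let $\nu\in\ZZ$, and let $w\ge\max\{k,|2\nu-k|\}$. Then there is a polynomial $q$ of degree at most $k$ with
\[
    q(\alpha)=\alpha^\nu\quad\text{for all }\alpha\in\A,
    \qquad\text{and}\qquad
    \norm{q}_1\le\frac{w^k}{k!}.
\]
If $\A$ consists of $n$th roots of unity, then the conclusion holds with $w=n$ for every $\nu\in\ZZ$.
\end{lemma}

\begin{proof}
For $\nu\ge0$ we use induction on $\nu$, for all $k$, $\A$ and $w$ at once. If $\nu\le k$, take $q=z^\nu$. If $k=0$, take $q$ constant. In both cases $\norm{q}_1=1\le w^k/k!$.

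Now let $\nu>k\ge1$ and pick $\beta\in\A$. Since $w\ge2\nu-k\ge k+2$, the induction hypothesis applies to the exponent $\nu-1$ on $\A$ with parameter $w-2$, and on $\A\setminus\{\beta\}$ with parameter $w-1$. Call the resulting polynomials $q_1$ and $q_2$, and put
\[
    q=\beta q_1+(z-\beta)q_2 .
\]
Then $q$ has degree at most $k$, and it agrees with $z^\nu$ on $\A$ by \eqref{eq:identity}. Moreover,
\[
    k!\,\norm{q}_1\le(w-2)^k+2k(w-1)^{k-1}\le w^k .
\]
The last step is the inequality $(x+1)^k-(x-1)^k\ge2kx^{k-1}$ for $x=w-1\ge0$, which follows from the binomial theorem.

For $\nu<0$, let $p$ be the polynomial just constructed for the exponent $k-\nu$ on the points $\alpha^{-1}$, $\alpha\in\A$. The same $w$ is allowed, as $|2(k-\nu)-k|=|2\nu-k|$. The reversed polynomial $q(z)=z^kp(1/z)$ is as required.

Finally, if $\A$ consists of $n$th roots of unity, then $k<n$, and we may change $\nu$ by a multiple of $n$ so that $|\nu-k/2|\le n/2$.
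\end{proof}

\subsection{Information Theory}

The distribution $\CN(0,\sigma^2I_t)$ on $\CC^t$ has density $\phi(y)=(\pi\sigma^2)^{-t}\exp(-\norm{y}_2^2/\sigma^2)$. The next lemma is a Gaussian case of the variational bound on mutual information, see \cite[Chapter~4]{PW}.

\begin{lemma}\label{lem:shift}
Let $\bm r\sim\CN(0,\sigma^2I_t)$ be independent of $\bm s$, and let $\bm u\in\CC^t$ be a function of $\bm s$ with $\norm{\bm u}_2\le\rho$. Then $I(\bm s;\bm u+\bm r)\le\rho^2/\sigma^2$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $\bm y=\bm u+\bm r$. Given $\bm s$, the density of $\bm y$ is $\phi(\,\cdot-\bm u)$, so
\[
    I(\bm s;\bm y)=\EE\log\frac{\phi(\bm r)}{p(\bm y)}
    =\frac{\EE\big[\norm{\bm u+\bm r}_2^2-\norm{\bm r}_2^2\big]}{\sigma^2}
    +\EE\log\frac{\phi(\bm y)}{p(\bm y)} .
\]
The first term equals $\EE\norm{\bm u}_2^2/\sigma^2$, because $\bm r$ has mean zero and is independent of $\bm u$. The second is at most $\EE[\phi(\bm y)/p(\bm y)]-1=0$, because $\log x\le x-1$.
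\end{proof}

\subsection{Secret Sharing}

Fix distinct points $\alpha_1,\dots,\alpha_n$ on the unit circle, integers $\gamma_1,\dots,\gamma_m,\ell$, and $1\le t\le n$. To share a secret $\bm s\in\CC^m$, draw $\bm r\sim\CN(0,\sigma^2I_t)$ independently of $\bm s$, view it as a polynomial of degree less than $t$, and give party $i\in[n]$ the share
\begin{equation}\label{eq:shares}
    \hat{\bm s}_i=\sum_{j=1}^m\bm s_j\alpha_i^{\gamma_j}+\alpha_i^\ell\,\bm r(\alpha_i).
\end{equation}
In the notation of \cite{MH}, this is $\hat{\bm s}=\bm sG^{\mathrm{enc}}+\bm rG^{\mathrm{sec}}$, where the generalized Vandermonde matrices $G^{\mathrm{enc}}$ and $G^{\mathrm{sec}}$ have exponents $\gamma_1,\dots,\gamma_m$ and $\ell,\dots,\ell+t-1$, respectively. Thus \eqref{eq:shares} covers every scheme in \cite[Theorem~2]{MH}. The rank conditions imposed there ensure decodability, and we will not need them.

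\begin{definition}[{\cite[Definition~2]{MH}}]
Let $\delta>0$. The scheme is \emph{$(t,\delta)$-secure} if $\frac1mI(\bm s;\hat{\bm s}_\T)\le\delta$ for every $\T\subseteq[n]$ of size $t$ and every distribution of $\bm s$ with $\norm{\bm s}_\infty\le1$. Here $\hat{\bm s}_\T=(\hat{\bm s}_i)_{i\in\T}$.
\end{definition}

\section{Security over Complex Numbers}\label{sec:security}

\subsection{Security Analysis}

\begin{theorem}\label{thm:security}
Let $\alpha_1,\dots,\alpha_n$ be the $n$th roots of unity. Then the scheme \eqref{eq:shares} is $(t,\delta)$-secure whenever
\begin{equation}\label{eq:variance}
    \sigma^2\ge\frac m\delta\left(\frac{n^{t-1}}{(t-1)!}\right)^{2}.
\end{equation}
The right-hand side is at most $\sigma_0^2/t$. In particular, the scheme is $(t,\delta)$-secure with the variance $\sigma_0^2$ of \eqref{eq:MH}.
\end{theorem}

\begin{proof}
Put $k=t-1$ and $K=n^k/k!$, and fix $\T\subseteq[n]$ of size $t$. For each $j\in[m]$, Lemma~\ref{lem:interp} gives a polynomial $q_j$ of degree at most $k$ with $\norm{q_j}_1\le K$ and $q_j(\alpha_i)=\alpha_i^{\gamma_j-\ell}$ for $i\in\T$. Let $\bm u=\sum_j\bm s_jq_j$. Then $\norm{\bm u}_2\le\norm{\bm u}_1\le mK$, and
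\[
    \hat{\bm s}_i=\alpha_i^\ell\,(\bm u+\bm r)(\alpha_i)\qquad\text{for all }i\in\T .
\]
Hence $\hat{\bm s}_\T$ is a function of $\bm u+\bm r$. By data processing and Lemma~\ref{lem:shift},
\[
    \frac1mI(\bm s;\hat{\bm s}_\T)\le\frac1mI(\bm s;\bm u+\bm r)\le\frac{mK^2}{\sigma^2}\le\delta .
\]

To compare with \eqref{eq:MH}, note that $k!/\Pi(k)$ is the largest of the $t$ binomial coefficients $\binom k0,\dots,\binom kk$, whose sum is $2^k$. Therefore
\begin{equation}\label{eq:binomial}
    \frac1{k!}\le\frac{t}{2^k\Pi(k)},
\end{equation}
which gives $mK^2/\delta\le\sigma_0^2/t$.
\end{proof}

\subsection{Application to SDMM}

The roots of unity entered the proof only through the reduction of exponents modulo $n$. If the secret exponents are already close to the noise exponents, then this reduction can be skipped.

\begin{corollary}\label{cor:shamir}
Let $\alpha_1,\dots,\alpha_n$ be any distinct points on the unit circle, and assume that $-m\le\gamma_j-\ell\le-1$ for all $j$. Then the scheme \eqref{eq:shares} is $(t,\delta)$-secure whenever
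\[
    \sigma^2\ge\frac m\delta\left(\frac{(2m+t-1)^{t-1}}{(t-1)!}\right)^{2}.
\]
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:security} with $K=w^k/k!$, using Lemma~\ref{lem:interp} with $w=2m+t-1$.
\end{proof}

The assumption holds for Shamir's exponents $\gamma_j=j-1$, $\ell=m$. It also holds for both encoding polynomials of the complex MatDot and DFT schemes in \cite[Section~IV-A]{MH}. The corollary concerns secrecy only, and stable decoding still depends on the choice of points.

In SDMM, a matrix is cut into $m$ blocks, and \eqref{eq:shares} is applied with fresh noise at each of the $c$ positions of a block. Concatenating the $c$ vectors $\bm u$ gives a vector of squared norm at most $cm^2K^2$. Lemma~\ref{lem:shift} in dimension $ct$ then bounds the total leakage by $cm\delta$. Hence the same variances give leakage at most $\delta$ per matrix entry, provided that the entries have modulus at most $1$.

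\begin{example}
Consider the complex MatDot scheme with $m=8$ blocks, $t=3$ colluding workers and $4$ stragglers, so that $n=25$. Formula \eqref{eq:MH} asks for $\sigma^2\approx5.3\cdot10^6/\delta$. By Corollary~\ref{cor:shamir}, $\sigma^2=209952/\delta$ is enough, and this value does not change if more workers are added.
\end{example}

\section{Conclusion}

We proved the security theorem of \cite{MH}, with a smaller variance, by interpolating each secret monomial directly. One induction replaces the estimates for inverse Vandermonde matrices, and the same induction gives the stability bound below. We have not tried to optimize the constants.

\appendix

Let $\A$ be a set of $m\ge1$ distinct $n$th roots of unity, let $d=n-m$, and let $W=(\alpha^i)_{\alpha\in\A,\,0\le i<m}$ be the corresponding Vandermonde matrix. Its condition number is $\kappa_2(W)=\norm{W}_2\norm{W^{-1}}_2$. The $n\times n$ Fourier matrix $F=(\zeta^i)_{\zeta^n=1,\,0\le i<n}$ satisfies $FF^*=nI_n$. Since $W$ is a submatrix of $F$, we have $\norm{W}_2\le\sqrt n$.

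As in \cite{RT,MH}, we pass to the set $\B$ of the $d$ unused roots. Applying Lemma~\ref{lem:interp} on $\B$ gives the entries of $W^{-1}$ directly. This is the familiar decoding of erasures by parity checks.

\begin{theorem}\label{thm:condition}
If $1\le d<n$, then
\[
    \norm{W^{-1}}_2\le\frac{2n^{d-1}}{(d-1)!}
    \qquad\text{and}\qquad
    \kappa_2(W)\le\frac{2n^{d-1/2}}{(d-1)!}.
\]
Consequently, the bounds $\norm{W^{-1}}_2\le n^{d+3/2}/d!$ and $\kappa_2(W)\le n^{d+2}/d!$ of \cite[Theorem~3]{MH} hold for all $0\le d<n$.
\end{theorem}

\begin{proof}
Let $d\ge1$ and $K=n^{d-1}/(d-1)!\ge1$. For $0\le j<m$, Lemma~\ref{lem:interp} gives a polynomial $q_j$ of degree less than $d$ that agrees with $z^{-j-1}$ on $\B$ and has $\norm{q_j}_1\le K$. The function
\[
    g_j(z)=z^{-j}-zq_j(z)
\]
vanishes on $\B$ and has modulus at most $2K$ on the unit circle. For $0\le i<m$, the exponents in $z^{i+1}q_j(z)$ lie between $1$ and $n-1$, and $|i-j|<n$. Therefore
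\[
    \frac1n\sum_{\alpha\in\A}g_j(\alpha)\alpha^i
    =\frac1n\sum_{\zeta^n=1}\big(\zeta^{i-j}-\zeta^{i+1}q_j(\zeta)\big)
    =\begin{cases}1&\text{if }i=j,\\0&\text{otherwise.}\end{cases}
\]
This says that $W^{-1}$ has the entries $g_j(\alpha)/n$. Hence $\norm{W^{-1}}_2\le\norm{W^{-1}}_F\le m\cdot2K/n\le2K$, and $\kappa_2(W)\le2K\sqrt n$.

For $d\ge1$, the bounds of \cite{MH} follow because $n\ge2$ and so $2d\le n^{5/2}$. For $d=0$, we have $W=F$, so $\norm{W^{-1}}_2=n^{-1/2}$ and $\kappa_2(W)=1$.
\end{proof}

\begin{remark}
The intermediate estimates \cite[Theorem~4, Corollary~1]{MH} were not needed above, but Lemma~\ref{lem:interp} also gives a bound of that type. Let $F_\A$ consist of the rows of $F$ indexed by $\A$. The $n$ columns of $W^{-1}F_\A$ are the interpolants of $1,z,\dots,z^{n-1}$ on $\A$, and $F_\A F_\A^*=nI_m$. Thus
\[
    \norm{W^{-1}}_F=\frac{\norm{W^{-1}F_\A}_F}{\sqrt n}\le\frac{n^{m-1}}{(m-1)!}.
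\]
By \eqref{eq:binomial} with $t=m$, this implies \cite[Corollary~1]{MH}. It also gives the order $n^{m-1}$ in \cite[Theorem~4]{MH}, though not the constant stated there.
\end{remark}

\end{document}
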